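# A Brenier Theorem for Dynamic Gromov–Wasserstein Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Gromov–Wasserstein optimal transport (GW-OT) moves one distribution to another while penalizing the rate at which pairwise distances change. Its purpose is to produce a velocity field, yet it has not been known whether an optimal motion follows a regular field, or even whether it is deterministic. We answer both questions for the dynamic fusion of OT and GW-OT, in every dimension and at every interaction strength. For arbitrary marginals with finite second moments, every minimizer follows a field whose Lipschitz constant is at most $\Lambda/(t(1-t))$, where $\Lambda$ depends only on the interaction strength. The associated nonlocal momentum is a gradient. If the source has a density, every minimizer is induced by a map. We obtain the same structure for pure GW-OT minimizers between compactly supported measures, provided they do not collapse onto a hyperplane.

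## 1 Introduction

The usefulness of dynamic optimal transport (OT) (Benamou & Brenier, 2000) rests on the structure of its minimizers. Optimal trajectories do not cross, their velocity is a Lipschitz gradient field at intermediate times, and a source with a density is transported by a map (Brenier, 1991; Villani, 2009). These facts justify representing the transport by an ordinary differential equation, as flow matching does (Lipman et al., 2023).

GW-OT (Mémoli, 2011) compares pairwise distances instead of positions. Ying et al. (2026) recently made it dynamic by adding the squared rate of change of the distance to the kinetic energy of a pair of particles. They optimize each *travelling pair* separately and then average the pairs into one velocity field. The averaged field is not claimed to minimize the action among single fields, and the structure of the flows that do minimize it has remained unknown.

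The difficulty is that the interaction depends on the direction between two particles. It is discontinuous where they meet and equally strong at all scales. Each particle therefore moves in a metric created by the unknown solution, and this metric need not be continuous. Classical shortening arguments need a smooth Lagrangian, and no convexity in the plan is available.

We overcome this by reconnecting whole *travelling clusters* of trajectories and inducting on their mass. Our contributions are the following.

- We prove that every minimizer has a Lipschitz velocity field and a gradient momentum. The Lipschitz bound is independent of the dimension and of the marginals, which may be singular or empirical (Theorem 4.1).
- We prove that every minimizer starting from a density is induced by a map and has a density at all times $t<1$ (Theorem 4.2).
- We remove the kinetic energy altogether for compactly supported marginals and minimizers that stay full-dimensional. We give an explicit condition under which such minimizers exist (Theorem 4.3).

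## 2 Related works

**Dynamic GW-OT.** Ying et al. (2026) prove that their travelling pair problem equals a static quadratic-form OT (QOT) problem in the sense of Wang & Zhang (2025). Zhang et al. (2024) derive a Benamou–Brenier formula with a single velocity field for the inner product variant of GW-OT. We study the single-field problem for the distance cost. Our subject is the regularity of its minimizers, which neither work treats.

**Monge maps for static GW-OT.** Dumont et al. (2025) obtain optimal maps for the inner product cost, and plans supported on two graphs or on a graph and an anti-graph for the squared distance cost. Further sufficient conditions appear in arXiv:2612.32627. Those costs are polynomial, whereas ours uses the distance itself.

**Transport with interactions.** Gladbach & Kepka (2024) study velocity-dependent pair actions. They obtain a single-field formulation for continuous Lagrangians and well-posed dynamics for $C^3$ interactions. For a mean field game with a regular alignment kernel, Santambrogio & Shim (2021) prove that velocity is a function of position, and that strategies are pure for short horizons. Cabrera (2021) obtains maps for interactions depending only on position. These results do not cover a discontinuous velocity interaction.

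**Borrowed ideas.** Deriving Lipschitz bounds by exchanging trajectories goes back to Mather (1991); see Bernard & Buffoni (2007). Linearizing the action at a minimizer is standard in the works above. The volume comparison that ends the proof of Theorem 4.2 follows Gigli (2012) and Cavalletti & Huesmann (2015). To our knowledge, the estimates in Section 5 are new.

## 3 Preliminaries

**Paths and plans.** Let $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$. A *plan* is a probability measure $\eta$ on $C([0,1];\mathbb R^d)$ whose time marginals $\rho_t=(e_t)_\#\eta$ satisfy $\rho_0=\mu_0$ and $\rho_1=\mu_1$. Here $e_t(x)=x_t$. If $\eta$ is concentrated on $H^1=H^1([0,1];\mathbb R^d)$, we write $\Sigma$ for its support in the $H^1$ norm.

**Energy and distortion.** For a time interval $I$, let
$$K_I(x)=\int_I|\dot x_t|^2dt,\qquad D_I(q)=\int_I\Big(\frac{d}{dt}|q_t|\Big)^2dt .$$
These are $+\infty$ if $x$, respectively $|q|$, is not of class $H^1$. We omit $I$ when $I=[0,1]$. Put
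$$P(q)=qq^{\mathsf T}/|q|^2,\qquad P(0)=0,\qquad \ell(q,w)=w\cdot P(q)w .$$
For $q\in H^1$ we have $D_I(q)=\int_I\ell(q,\dot q)\,dt\le K_I(q)$.

**Dynamic fusion of OT and GW-OT.** The pair action of Ying et al. (2026) is
$$\tfrac12K(x)+\tfrac12K(y)+\lambda D(x-y). \tag{1}$$
We divide it by $2\lambda$ and set $\kappa=1/(2\lambda)$, so that $\kappa=0$ is pure GW-OT.

**Superposition principle.** Let $\rho_t$ be a narrowly continuous solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $\int_0^1\!\int|v_t|^2d\rho_t\,dt<\infty$. Then the $\rho_t$ are the marginals of a plan concentrated on solutions of $\dot x_t=v_t(x_t)$ (Ambrosio et al., 2008, Theorem 8.2.1).

## 4 Dynamic GW-OT with a single flow

This section states the problem and the main results. Proofs are in Appendix A.

### 4.1 Eulerian and Lagrangian form

**Eulerian form.** A population driven by one field $v$ has the action
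$$\int_0^1\Big[\kappa\int|v_t|^2d\rho_t+\frac12\iint\ell\big(x-y,\,v_t(x)-v_t(y)\big)\,d\rho_t(x)\,d\rho_t(y)\Big]dt. \tag{2}$$
It is minimized over solutions of the continuity equation joining $\mu_0$ to $\mu_1$.

**Lagrangian form.** Allowing trajectories to cross and mass to split gives
$$\mathrm{DGW}_\kappa(\mu_0,\mu_1)=\inf_\eta\mathcal E_\kappa(\eta),\qquad \mathcal E_\kappa(\eta)=\kappa\int K\,d\eta+\frac12\iint D(x-y)\,d\eta(x)\,d\eta(y). \tag{3}$$
The first term is absent when $\kappa=0$.

### 4.2 Structure of minimizers

**Theorem 4.1.** *For each $\kappa>0$ there is a constant $\Lambda=\Lambda(\kappa)$ with the following property. For all $d\ge1$ and $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$, problem (3) has a minimizer, and every minimizer $\eta$ satisfies:*

*(i) For all $x,y\in\Sigma$,*
$$|\dot x_t-\dot y_t|\le\frac{\Lambda}{t(1-t)}\,|x_t-y_t|\qquad\text{for a.e. }t. \tag{4}$$

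*(ii) There is a Borel field $v$ such that every $x\in\Sigma$ solves $\dot x_t=v_t(x_t)$. For a.e. $t$, the field $v_t$ agrees $\rho_t$-a.e. with a $\frac{\Lambda}{t(1-t)}$-Lipschitz map on $\mathbb R^d$.*

*(iii) For a.e. $t$ there is $\varphi_t\in C^{1,1}(\mathbb R^d)$ such that, for $\rho_t$-a.e. $x$,*
$$\kappa v_t(x)+\int P(x-z)\big(v_t(x)-v_t(z)\big)\,d\rho_t(z)=\nabla\varphi_t(x).$$

The superposition principle lifts each competitor in (2) to a plan with the same action. Together with (ii), this shows that (2) and (3) have the same minimum, and that the theorem applies to every minimizer of (2). By (4), the flow between any two interior times is bi-Lipschitz.

**Theorem 4.2.** *Let $\kappa>0$ and let $\mu_0$ be absolutely continuous. Every minimizer of (3) has the form $\eta=X_\#\mu_0$ for a Borel map $X:\mathbb R^d\to H^1$ with $X_0=\mathrm{id}$. In particular, its endpoint coupling is induced by the map $X_1$. Moreover, $\rho_t$ is absolutely continuous for every $t<1$.*

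### 4.3 Pure GW-OT

The action $\mathcal E_0$ does not see rigid motions. A *change of frame* replaces each path $x_t$ by $g_t(x_t)$, where $g_t$ is a continuous family of isometries with $g_0=g_1=\mathrm{id}$. It preserves $\mathcal E_0$ and the endpoint coupling. We call a plan *non-flat* if no $\rho_t$, $t\in[0,1]$, is concentrated on an affine hyperplane.

For $\mathbf x=(x^0,\dots,x^d)\in(\mathbb R^d)^{d+1}$, define the thickness
$$\mathrm{th}(\mathbf x)=\inf_{\mathbf y}\binom{d+1}{2}^{-1}\sum_{i<j}\big||x^i-x^j|-|y^i-y^j|\big|,\qquad \vartheta(\mu)=\int\mathrm{th}\,d\mu^{\otimes(d+1)},$$
where $\mathbf y$ ranges over affinely dependent tuples. The Gram determinant of a simplex is a polynomial in its edge lengths, so $\mathrm{th}>0$ exactly on affinely independent tuples. Hence $\vartheta(\mu)>0$ exactly when $\mu$ is not concentrated on a hyperplane.

**Theorem 4.3.** *Let $\kappa=0$ and let $\mu_0,\mu_1$ have compact support.*

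*(i) If $\sqrt{2\,\mathrm{DGW}_0(\mu_0,\mu_1)}<\vartheta(\mu_0)+\vartheta(\mu_1)$, then minimizers exist and all of them are non-flat.*

*(ii) After a change of frame, any non-flat minimizer $\eta$ has finite kinetic energy and satisfies Theorem 4.1(i)–(iii), with $\frac{\Lambda}{t(1-t)}$ replaced by $\Lambda_\eta\big(\frac1{t(1-t)}+\|v_t\|_{L^2(\rho_t)}\big)$. If $\mu_0$ is absolutely continuous, it also satisfies the conclusions of Theorem 4.2.*

The extra term in (ii) allows for rotation of the frame. The conclusions of Theorem 4.2 do not depend on the frame. Straight paths give $\mathrm{DGW}_0\le W_2^2$, so the condition in (i) holds whenever $\sqrt2\,W_2(\mu_0,\mu_1)<\vartheta(\mu_0)+\vartheta(\mu_1)$.

## 5 Travelling clusters

This section states the three estimates behind the theorems. They use the condition
$$\kappa\,\mathrm{Id}+\int_{|x_t-z_t|\ge R_*}P(x_t-z_t)\,d\eta(z)\succeq a\,\mathrm{Id}\qquad(x\in\Sigma,\ t\in[0,1]). \tag{5}$$
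We call a minimizer $\eta$ *elliptic* in either of two cases:

- $\kappa>0$. We then take $a=\kappa$ and $R_*=\infty$.
- $\kappa=0$, $\eta$ is concentrated on a bounded subset of $H^1$, and (5) holds for some $a,R_*\in(0,\infty)$.

Throughout this section $\eta$ is elliptic.

### 5.1 Shortening a cluster

For a Borel set $S\subset\Sigma$, define
$$J_I^S(x)=\kappa K_I(x)+\int_{\Sigma\setminus S}D_I(x-z)\,d\eta(z),\qquad J_I=J_I^{\emptyset}.$$
Thus $J$ is the first variation of the action, and $J^S$ keeps only the interaction with paths outside $S$. On $I=[t-T,t+T]\subset[0,1]$ we use the norms
$$[\zeta]=\sqrt{TK_I(\zeta)},\qquad \|\zeta\|=|\zeta_t|+[\zeta]\ \ge\ \sup_I|\zeta| .$$

The first estimate says that a cluster cannot deform quickly if its surroundings act like a constant metric. It assumes nothing about the singular interaction inside the cluster.

**Proposition 5.1.** *Let $m=\eta(S)>0$. Under $\eta|_S/m$, let $\bar z$ be the mean path and $\sigma^2$ the mean of $|z_t-\bar z_t|^2$. Let $Q(\zeta)=T\int_I\dot\zeta\cdot A\dot\zeta$, where $A$ is a constant symmetric matrix with $a\,\mathrm{Id}\preceq A\preceq(\kappa+1)\mathrm{Id}$. Let $G\in(0,\infty]$ and $\Delta\in(0,\infty)$ satisfy $\Delta\le G^2$ and $\|z-\bar z\|\le G$ on $S$. Suppose that a continuous affine functional $L$ on $H^1(I)$ satisfies*
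$$|TJ_I^S(\bar z+\zeta)-L(\zeta)-Q(\zeta)|\le\Delta\qquad\text{whenever }\|\zeta\|\le3G. \tag{6}$$
*Then, with $C_0=C_0(a,\kappa)\ge1$, every $y\in S$ satisfies*
$$[y-\bar z]^2\le C_0\big(|y_t-\bar z_t|^2+\sigma^2+\Delta\big).$$

### 5.2 Induction on mass

Let $\delta(t)=\min(t,1-t)$ and $I(t,\tau)=[t-\tau\delta(t),t+\tau\delta(t)]$. Write $[\cdot]_{t,\tau}$ for the seminorm on this interval.

We divide the population around one path into $n$ shells by mass and work inwards. The outer shells are already controlled and the current shell is light, so (6) holds for the cluster inside it. The number of steps is independent of the dimension and of how many length scales are present.

**Proposition 5.2.** *There are $M\ge1$ and $\tau_*\in(0,\frac14]$ such that*
$$[x-y]_{t,\tau_*}\le M|x_t-y_t|\qquad(x,y\in\Sigma,\ 0<t<1).$$
*If $\kappa>0$, both constants depend only on $\kappa$.*

### 5.3 From momentum to velocity

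Proposition 5.2 supplies enough regularity to run Mather's argument, which bounds the momentum. The last estimate inverts the nonlocal relation between momentum and velocity.

**Proposition 5.3.** *Let $\rho$ be a probability measure on a Borel set $E\subset\mathbb R^d$. Let $v:E\to\mathbb R^d$ be Borel and square integrable, and suppose that*
$$p(x)=\kappa v(x)+\int P(x-z)\big(v(x)-v(z)\big)\,d\rho(z)$$
*is Lipschitz on $E$.*

*(i) If $\kappa>0$, then $\mathrm{Lip}(v)\le C(\kappa)\,\mathrm{Lip}(p)$.*

*(ii) If $\kappa=0$, $E$ is bounded, and $\int_{|x-z|\ge R_*}P(x-z)\,d\rho(z)\succeq a\,\mathrm{Id}$ on $E$, then*
$$\mathrm{Lip}(v)\le C(a,R_*,\operatorname{diam}E)\big(\mathrm{Lip}(p)+\|v\|_{L^2(\rho)}\big).$$

## 6 Conclusion and discussion

The dynamic fusion of OT and GW-OT retains the main structure of quadratic OT: non-crossing paths, a Lipschitz velocity, a gradient momentum and a Monge map. Restricting to ordinary differential equations therefore loses nothing, and the Lipschitz constant they need does not grow with dimension or sample size.

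We do not claim uniqueness of minimizers, and our constant $\Lambda$ grows rapidly with $\lambda$. Two cases remain open. One is pure GW-OT minimizers that become flat. The other is the modality-separated Lagrangian of Ying et al. (2026), in which distances are measured in only some coordinates.

## A Proofs

### A.1 Elementary estimates and the exchange inequality

Let $q\ne0$ and $\epsilon=|\xi|/|q|$. The operator norm of $P(q+\xi)-P(q)$ is the sine of the angle between the two lines, or $1$ if $q+\xi=0$. Therefore
$$\|P(q+\xi)-P(q)\|\le\min(1,\epsilon),\qquad \|P(q+\xi)-P(q)-dP(q)\xi\|\le C\epsilon^2. \tag{7}$$
The second bound is Taylor's formula for $\epsilon\le\frac12$, and follows from the first otherwise. Its constant is absolute, since only the span of $q$ and $\xi$ is involved. Expanding $\ell$ in its second argument gives
$$\begin{aligned}&\big|\ell(q+\xi,w+u)-\ell(q,w)-\nabla\ell(q,w)\cdot(\xi,u)-\ell(q,u)\big|\\&\qquad\le C\epsilon^2|w|^2+2\epsilon|w||u|+\min(1,\epsilon)|u|^2,\end{aligned} \tag{8}$$
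where $|\nabla_q\ell|\le|w|^2/|q|$ and $\nabla_w\ell=2P(q)w$.

Define $N(z)=D(z)+\int_0^1|\dot z|^2(1+|z|)^{-2}dt$ for $z\in H^1$, and $N(z)=\infty$ otherwise. Then $N\le2K$. By (7),
$$|P(x-z)(\dot x-\dot z)|\le|\dot x|+|P(z)\dot z|+\frac{1+|x|}{1+|z|}|\dot z|,$$
and hence
$$D_I(x-z)\le C_I\big(1+\|x\|_{H^1(I)}^2\big)\big(1+N(z)\big). \tag{9}$$

The functional $D_I$ is continuous on $H^1(I)$. Indeed, $\ell$ is continuous where $q\neq0$, it is bounded by $|w|^2$, and $\dot q=0$ a.e. on $\{q=0\}$. So if $\int N\,d\eta<\infty$, dominated convergence shows that $J_I$ is continuous on $H^1(I)$ and bounded on bounded sets.

**Lemma A.1.** *Let $\kappa\ge0$ and let $\eta$ be a minimizer with $\int N\,d\eta<\infty$. Let $x^1,\dots,x^k\in\Sigma$, $x^{k+1}=x^1$ and $I=[s,s']$. If $\tilde x^i\in H^1(I)$ joins $x^i_s$ to $x^{i+1}_{s'}$, then*
$$\sum_iJ_I(x^i)\le\sum_iJ_I(\tilde x^i).$$

*Proof.* Let $X^i$ be independent, with the law of $\eta$ conditioned on the $H^1$ ball of radius $r$ about $x^i$. Define $\tilde X^i$ to be $X^i$ before $s$ and $X^{i+1}$ after $s'$. On $I$, let it be $\tilde x^i$ plus the affine function that makes it continuous.

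Put $\nu=\sum_i(\operatorname{law}\tilde X^i-\operatorname{law}X^i)$. For small $\varepsilon>0$, the measure $\eta+\varepsilon\nu$ is a plan with action $\mathcal E_\kappa(\eta)+\varepsilon\int J\,d\nu+O(\varepsilon^2)$. Thus $\int J\,d\nu\ge0$. The contributions from outside $I$ cancel. Let $r\to0$ and use the continuity of $J_I$. ∎

### A.2 Proof of Proposition 5.1

Rescale time so that $I=[-1,1]$, and denote $TK_I,TD_I,TJ_I^S$ by $K,D,J^S$. Let $X,X',X'',X'''$ be independent copies of $z-\bar z$ under $\eta|_S/m$. They have mean zero. Put $V=\mathbb E[X]^2$.

Write $f\triangleright g$ for the affine path from $f_{-1}$ to $g_1$. Then $K(f\triangleright g)=\frac12|g_1-f_{-1}|^2$, and $\|f\triangleright g\|\le3G$ if $\|f\|,\|g\|\le G$. Put $b(f)=\frac12(|f_{-1}|^2+|f_1|^2)$. We have $|f_1|\le|f_0|+D_{[0,1]}(f)^{1/2}$, and likewise at $-1$. Since $(\alpha+\beta)^2\le3\alpha^2+\frac32\beta^2$,
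$$b(f)\le\tfrac34D(f)+3|f_0|^2,\qquad b(A^{1/2}f)\le\tfrac34Q(f)+3(\kappa+1)|f_0|^2. \tag{10}$$

**Step 1: reconnect the cluster.** Draw $z=\bar z+X$ and $z'=\bar z+X'$. Follow $z$ before $I$, then $\bar z+X\triangleright X'$ on $I$, then $z'$. Replacing $\eta|_S$ by $m$ times the law of this path gives a plan with the same action outside $I$. Minimality, (6) and $D\le K$ give
$$\mathbb EQ(X)+\tfrac m2\mathbb ED(X-X')\le\mathbb EQ(X\triangleright X')+\tfrac m2\mathbb EK\big((X-X'')\triangleright(X'-X''')\big)+2\Delta .$$
The affine term has cancelled because both families of paths have mean zero.

By independence, the right side equals $\mathbb Eb(A^{1/2}X)+\frac m2\mathbb Eb(X-X')+2\Delta$. Apply (10) and absorb the terms with factor $\frac34$. This yields
$$V\le C(\sigma^2+\Delta). \tag{11}$$

**Step 2: translate the cluster.** Let $L'$ be the linear part of $L$. Take $\zeta\in H_0^1(I)$ with $[\zeta]=\sqrt\Delta$, so that $\|X\pm\zeta\|\le3G$. Adding $\pm\zeta$ to every path of $S$ does not change the interaction inside $S$. Hence $0\le\pm L'(\zeta)+Q(\zeta)+2\Delta$. By homogeneity,
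$$|L'(\zeta)|\le(\kappa+3)\sqrt\Delta\,[\zeta]\qquad(\zeta\in H_0^1(I)). \tag{12}$$

**Step 3: exchange one path with the cluster.** Let $Y=y-\bar z$. Apply Lemma A.1 to $y$ and $\bar z+X$, with competitors $\bar z+Y\triangleright X$ and $\bar z+X\triangleright Y$. We have
$$J(\bar z+\zeta)=J^S(\bar z+\zeta)+m\,\mathbb ED(\zeta-X').$$
Use (6), average over $X$, and discard nonnegative terms on the left:
$$\begin{aligned}Q(Y)+m\,\mathbb ED(Y-X')\le{}&b(A^{1/2}Y)+m\,b(Y)+\mathbb Eb(A^{1/2}X)+m\,\mathbb Eb(X)\\&+2mV+L'(Y\triangleright Y-Y)+4\Delta .\end{aligned}$$
By Jensen's inequality, $b(Y)\le\mathbb Eb(Y-X')$. Also $Y-Y\triangleright Y\in H_0^1(I)$ and $[Y-Y\triangleright Y]\le[Y]$. So (10)–(12) give
$$\tfrac a4[Y]^2\le C\big(|Y_0|^2+\sigma^2+\Delta\big)+C\sqrt\Delta\,[Y].$$
Young's inequality completes the proof. ∎

### A.3 Proof of Proposition 5.2

Fix $c\in\Sigma$ and $h>0$.

**A preliminary bound.** There is $B<\infty$, possibly depending on $\eta$ and $c$, such that
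$$[y-c]_{t,1}\le B(1+|y_t-c_t|)\qquad(y\in\Sigma,\ 0<t<1). \tag{13}$$
For $\kappa=0$ this holds because $\Sigma$ is bounded. For $\kappa>0$, apply Proposition 5.1 to $y$ and to $c$, with $S=\Sigma$, $A=\kappa\,\mathrm{Id}$, $G=\infty$ and $\Delta=1$. Hypothesis (6) holds because $J^\Sigma_I=\kappa K_I$. We will also use
$$[\xi]_{t,\tau}\le\sqrt{\tau/\tau'}\,[\xi]_{t,\tau'}\qquad(\tau\le\tau'\le1). \tag{14}$$

**The induction.** Set $M=8\sqrt{C_0}$. With the absolute constant $C_1$ of (16) below, choose $\theta>0$ and an integer $n\geq1$ such that
$$\beta:=M\theta\le\tfrac12,\qquad \gamma:=C_1(\beta+M^2/n)\le\frac1{8C_0}.$$
Let $r_n(t)=R_*$. For $0\le j<n$, let $r_j(t)$ be the smaller of $R_*$ and
$$\min\big\{r\ge0:\ \eta\{z:|z_t-c_t|\le r\}\ge j/n\big\}.$$
In particular $r_0=0$. Let $\mathcal H(j,\tau)$ be the statement
$$[y-c]_{t,\tau}\le M\max\{|y_t-c_t|,\,r_j(t),\,h\}\qquad\text{for all }y\in\Sigma,\ 0<t<1 .$$

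**Claim.** *Let $j<n$, $\tau'\le1$ and $\tau\le\theta^2\tau'$. Then $\mathcal H(j+1,\tau')$ and $\mathcal H(j,\tau/2)$ imply $\mathcal H(j,\tau)$.*

We first deduce the proposition. If $\kappa>0$, then $\mathcal H(n,\tau_0)$ is trivial with $\tau_0=1$. If $\kappa=0$, it holds for some $\tau_0\in(0,1]$ independent of $c$ and $h$, because $\Sigma$ is bounded and $R_*>0$.

Suppose that $\mathcal H(j+1,\tau')$ holds. By (13), (14) and $h>0$, the statement $\mathcal H(j,2^{-k}\theta^2\tau')$ holds for large $k$. Applying the claim $k$ times gives $\mathcal H(j,\theta^2\tau')$. After $n$ such steps we reach $\mathcal H(0,\tau_*)$ with $\tau_*=\theta^{2n}\tau_0$. Neither $M$ nor $\tau_*$ depends on $B$, $c$ or $h$. Letting $h\to0$ proves the proposition.

**Proof of the claim.** Fix $t$ and $y$, and work on $I=I(t,\tau)$ with $T=\tau\delta(t)$. Put
$$R=\max\{|y_t-c_t|,r_j(t),h\},\qquad R'=\max\{r_{j+1}(t),h\}.$$
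By $\mathcal H(j+1,\tau')$ and (14),
$$[z-c]\le\beta\max\{|z_t-c_t|,R'\}\qquad(z\in\Sigma). \tag{15}$$
If $R\ge\theta R'$, this already gives $[y-c]\le MR$.

Assume therefore that $R<\theta R'$. Then $R'=r_{j+1}(t)\le R_*$ and $r_j(t)<R_*$. Split $\Sigma$ into the cluster, the shell and the exterior:
$$S=\{|z_t-c_t|\le R\},\quad S'=\{R<|z_t-c_t|<R'\},\quad S''=\{|z_t-c_t|\ge R'\}.$$
The exterior is empty if $R'=\infty$. The cluster contains $y$ and a neighbourhood of $c$ in $\Sigma$, so $\eta(S)>0$. The definition of the radii gives $\eta(S)\ge j/n$ and $\eta(S\cup S')\le(j+1)/n$. Hence $\eta(S')\le1/n$.

Let
$$U=\max\Big\{R,\ \sup_{z\in S}\,[z-c]\Big\}.$$
It is finite by (13), and $U\le\beta R'$ by (15). We will show that $U\le MR$. For $\|\xi\|\le14U$ and $q=c-z$ with $z\notin S$, we expand $TD_I(q+\xi)$ in $\xi$.

*The exterior.* If $z\in S''$, then $[q]\le\beta|q_t|$ by (15). On $I$ we therefore have
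$$|q|\ge\tfrac12|q_t|\ge U,\qquad \frac{|\xi|}{|q|}\le\frac{28U}{|q_t|}\le28\beta,\qquad \|P(q)-P(q_t)\|\le\beta .$$
By (8) and Cauchy–Schwarz, $TD_I(q+\xi)$ equals an affine function of $\xi$ plus $T\int_I\dot\xi\cdot P(q_t)\dot\xi$, up to an error of at most $C\beta U^2$.

*The shell.* If $z\in S'$, use (8) at times when $|q|\ge U$. At other times use $0\le\ell(q+\xi,\dot q+\dot\xi)\le2|\dot q|^2+2|\dot\xi|^2$. Then $TD_I(q+\xi)$ is affine in $\xi$ up to an error of at most
$$CU^2\Big(1+T\int_I\frac{|\dot q|^2}{\max(|q|,U)^2}\,ds\Big).$$
To bound the integral, let $s\in I$. Every path of $S$ is within $2U$ of $c$ at time $s$, so $r_j(s)\le2U$. Since $\tau\le\frac14$, the half-length of $I(s,\tau/2)$ is at least $T/4$.

Divide $I$ into eight closed intervals $I'$ of length $T/4$. Apply $\mathcal H(j,\tau/2)$ at a time $s\in I'$ where $|q|$ is smallest. This gives
$$\frac T4\int_{I'}|\dot q|^2\le4M^2\min_{I'}\max(|q|,U)^2 .$$
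The shell error is thus at most $CM^2U^2$.

*Conclusion.* Integrate the two expansions over $z\notin S$. The affine parts were used only where $|q|\ge U$, and their linear coefficients are bounded by $|\dot q|^2/U$ and $2|\dot q|$. As $\int K\,d\eta<\infty$, they integrate to a continuous affine functional. Adding the kinetic term, we find a continuous affine $L$ with
$$|TJ_I^S(c+\xi)-L(\xi)-Q(\xi)|\le C_1(\beta+M^2/n)\,U^2=\gamma U^2\qquad(\|\xi\|\le14U). \tag{16}$$
Here $Q$ has the matrix $A=\kappa\,\mathrm{Id}+\int_{S''}P(c_t-z_t)\,d\eta$. Since $R'\le R_*$, condition (5) gives $a\,\mathrm{Id}\preceq A\preceq(\kappa+1)\mathrm{Id}$.

On $S$ we have $\|z-c\|\le2U$, so $\|\bar z-c\|\le2U$. Substituting $\xi=\bar z-c+\zeta$ changes only the affine part of (16). Hence (6) holds with $G=4U$ and $\Delta=\gamma U^2$. Apply Proposition 5.1 to $z\in S$ and to $c$, noting that $|z_t-\bar z_t|\le2R$ on $S$:
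$$[z-c]^2\le4C_0(8R^2+\gamma U^2)\le32C_0R^2+\tfrac12U^2 .$$
Taking the supremum over $S$ gives $U^2\le64C_0R^2=M^2R^2$. ∎

### A.4 Proof of Proposition 5.3

In case (i), put $a=\kappa$, $R_*=\infty$ and $\Lambda_1=\mathrm{Lip}(p)$. In case (ii), put $\Lambda_1=\mathrm{Lip}(p)+\|v\|_{L^2(\rho)}$. Fix $c\in E$ and define
$$o(h)=\sup\{|v(y)-v(c)|:y\in E,\ |y-c|\le h\},\qquad\psi(h)=o(h)/h .$$
Solving the definition of $p$ for $v(y)$ gives $a|v(y)|\le|p(y)|+\|v\|_{L^2(\rho)}$. So $\psi$ is bounded on $[h,\infty)$ for each $h>0$. In case (ii), antisymmetry gives $\int p\,d\rho=0$, and therefore $\psi(h)\le C\Lambda_1$ for $h\ge R_*/2$.

Let $h<R_*/2$ and $B=\{y\in E:|y-c|\le h\}$. For $y\in B$,
$$A(y):=\kappa\,\mathrm{Id}+\int_{E\setminus B}P(y-z)\,d\rho(z)\succeq a\,\mathrm{Id}.$$
Define
$$b=v(c)+A(c)^{-1}\int_BP(c-z)\big(v(c)-v(z)\big)\,d\rho(z),\qquad u=v-b .$$
Then $|b-v(c)|\le o(h)/a$. For $y\in B$, the definition of $p$ reads
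$$A(y)u(y)+\int_BP(y-z)\big(u(y)-u(z)\big)\,d\rho(z)=g(y), \tag{17}$$
where $g(y)=p(y)-\kappa b-\int_{E\setminus B}P(y-z)(b-v(z))\,d\rho(z)$.

Our choice of $b$ makes the left side of (17) vanish at $y=c$, so $g(c)=0$. For $z\notin B$, monotonicity of $o$ gives $|b-v(z)|\le(1+1/a)\,o(|z-c|)$. Hence, by (7),
$$\sup_B|g|\le h\,\mathrm{Lip}(p)+(1+1/a)\,h\int_{|z-c|>h}\psi(|z-c|)\,d\rho(z).$$

Multiply (17) by $u(y)$ and integrate over $B$. The double integral is nonnegative by symmetry, so $a\|u\|_{L^2(\rho|_B)}\le\sup_B|g|$. Equation (17) also gives $a|u(y)|\le|g(y)|+\|u\|_{L^2(\rho|_B)}$. Since $o(h)\le2\sup_B|u|$, we obtain, for every $h>0$,
$$\psi(h)\le C\Lambda_1+C\int_{|z-c|>h}\psi(|z-c|)\,d\rho(z).$$

Iterate this inequality. The set $\{|z^1-c|<\dots<|z^k-c|\}$ has $\rho^{\otimes k}$-measure at most $1/k!$, and $\psi$ is bounded on $[h,\infty)$. So the remainder tends to zero and $\psi\le Ce^C\Lambda_1$. ∎

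### A.5 Proof of Theorem 4.1

**Existence.** Straight paths have finite action. A minimizing sequence has bounded $\int K\,d\eta$ and a fixed initial marginal, so it is tight. Both $K$ and $D$ are nonnegative and lower semicontinuous under uniform convergence. Any narrow limit point is therefore a minimizer.

We prove (i)–(iii) for every elliptic minimizer, with the modified bound of Theorem 4.3 when $\kappa=0$. For $\kappa>0$, all constants below depend only on $\kappa$.

**Non-crossing.** Let $q=x-z$ with $x,z\in\Sigma$. By Proposition 5.2, the zero set of $q$ in $(0,1)$ is open, and it is also closed. So distinct paths of $\Sigma$ never meet at an interior time.

For $x\neq z$, subdivide $I(t,\tau_*)$ as in the shell estimate, and apply Proposition 5.2 where $|q|$ is smallest on each piece. This gives $\int_{I(t,\tau_*)}|\dot q|^2/|q|^2\le C/\delta(t)$. Consequently,
$$W^x(s):=\int_{z\ne x}\frac{|\dot x_s-\dot z_s|^2}{|x_s-z_s|^2}\,d\eta(z)\quad\text{satisfies}\quad\int_{I(t,\tau_*)}W^x\,ds\le\frac C{\delta(t)}. \tag{18}$$

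**Momentum.** For $x\in\Sigma$, define
$$p^x=\kappa\dot x+\int P(x-z)(\dot x-\dot z)\,d\eta(z),\qquad f^x=\frac12\int_{z\ne x}\nabla_q\ell(x-z,\dot x-\dot z)\,d\eta(z).$$
Then $p^x\in L^2(0,1)$, and $|f^x|\le W^x+\int|\dot x-\dot z|^2d\eta$ is locally integrable in $(0,1)$. For a compact interval $I\subset(0,1)$ and $\zeta\in H^1(I)$, inequality (8) gives
$$\Big|J_I(x+\zeta)-J_I(x)-2\int_I(p^x\cdot\dot\zeta+f^x\cdot\zeta)\Big|\le C\int_I\big(|\dot\zeta|^2+W^x|\zeta|^2\big).$$
A possible atom of $\eta$ at $x$ contributes at most $K_I(\zeta)$ to the error.

By Lemma A.1 with $k=1$, the linear term vanishes on $H_0^1(I)$. So $p^x$ has a continuous representative on $(0,1)$ with $\dot p^x=f^x$. For $I=[s,s']$ it follows that
$$J_I(x+\zeta)-J_I(x)\le2\big(p^x_{s'}\cdot\zeta_{s'}-p^x_s\cdot\zeta_s\big)+C\int_I\big(|\dot\zeta|^2+W^x|\zeta|^2\big). \tag{19}$$

**Exchanging futures.** Fix $t\in(0,1)$, paths $x^1,\dots,x^k\in\Sigma$ and points $w^1,\dots,w^k\in\mathbb R^d$. Write $p^i=p^{x^i}_t$, with cyclic indices. Let $\phi$ be a Lipschitz function with compact support in $(0,1)$ and $\phi(t)=1$. Let $\omega_-$ and $\omega_+$ be the maxima over $i$ of $\int(\dot\phi^2+W^{x^i}\phi^2)$ on $(0,t)$ and on $(t,1)$, respectively.

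Take $\tilde x^i$ equal to $x^i+\phi\,(w^i-x^i_t)$ before $t$ and to $x^{i+1}+\phi\,(w^i-x_t^{i+1})$ after $t$. Lemma A.1 and (19) give
$$0\le\sum_i\Big(p^i\cdot(w^i-x^i_t)-p^{i+1}\cdot(w^i-x_t^{i+1})+C\omega_-|w^i-x^i_t|^2+C\omega_+|w^i-x^{i+1}_t|^2\Big). \tag{20}$$
The choice $w^i=x^i_t$ yields
$$\sum_ip^{i+1}\cdot(x^i_t-x^{i+1}_t)\le C\omega_+\sum_i|x^i_t-x^{i+1}_t|^2. \tag{21}$$

Now let $\phi$ be the tent function on $I(t,\tau_*)$. By (18), $\omega_\pm\le C/\delta(t)$. In (20) take $k=2$, $(x^1,x^2)=(x,y)$ and $(w^1,w^2)=(y_t+b,y_t)$. Then
$$0\le(p^x_t-p^y_t)\cdot b+\frac C{\delta(t)}\big(|b|^2+|x_t-y_t|^2\big)\qquad(b\in\mathbb R^d).$$
Choosing $b$ of length $|x_t-y_t|$ opposite to $p^x_t-p^y_t$ gives
$$|p^x_t-p^y_t|\le\frac C{\delta(t)}|x_t-y_t|. \tag{22}$$

**Proof of (i) and (ii).** The map $(t,x)\mapsto(t,x_t)$ is continuous and injective on the Polish space $(0,1)\times\Sigma$. By the Lusin–Souslin theorem, it has a Borel image and a Borel inverse. So $v_t(x_t)=\dot x_t$ defines a Borel field, which we set to zero wherever it is undefined.

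By Fubini's theorem, for a.e. $t$ we have $v_t\in L^2(\rho_t)$, and the formula defining $p^x_t$ holds for $\eta$-a.e. $x$. Proposition 5.3 and (22) bound the Lipschitz constant of $v_t$ on a set of full $\rho_t$-measure. Kirszbraun's theorem extends it to $\mathbb R^d$ with the same constant. This proves (ii), and also (4) for $\eta\otimes\eta$-a.e. pair. Condition (4) is closed in $H^1\times H^1$, so it holds on all of $\Sigma\times\Sigma$.

**Proof of (iii).** Regard $p^x_t$ as a function $p$ on $E=e_t(\Sigma)$. For any cycle of points,
$$\sum_ix^{i+1}\cdot(x^i-x^{i+1})=-\tfrac12\sum_i|x^i-x^{i+1}|^2 .$$
So (21) says that $p(x)+2\alpha x$ is cyclically monotone, where $\alpha=C/\delta(t)$. By Rockafellar (1966), it lies in the subdifferential of a convex function $\Psi$ that is finite on $E$. The function $\varphi=\Psi-\alpha|\cdot|^2$ satisfies
$$\varphi(y)\ge\varphi(x)+p(x)\cdot(y-x)-\alpha|y-x|^2\qquad(x,y\in E).$$
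Interchanging $x$ and $y$ and using (22) gives $|\varphi(y)-\varphi(x)-p(x)\cdot(y-x)|\le C\alpha|y-x|^2$. The Whitney–Glaeser theorem (Glaeser, 1958) states that, under this condition and with $p$ Lipschitz, $\varphi$ extends to a $C^{1,1}$ function whose gradient on $E$ is $p$. ∎

### A.6 Proof of Theorem 4.2

We again treat every elliptic minimizer. Let $k(t)^2=\int|\dot z_t|^2d\eta$, so that $k\in L^2(0,1)$. By A.5, every $q\in\Sigma-\Sigma$ satisfies
$$|\dot q_t|\le C\big(t^{-1}+k(t)\big)|q_t|\qquad\text{for a.e. }t\le\tfrac12. \tag{23}$$

For $n\ge2$, let $\Sigma_n$ be the closed set of paths $x\in\Sigma$ such that $K(x)\le n^2$ and $\mu_0(B_r(x_0))\le nr$ for all open balls $B_r(x_0)$. By Lebesgue's differentiation theorem, $\bigcup_n\Sigma_n$ has full measure. Put $t_n=n^{-8}$. Constants may now depend on $\eta$ and $n$.

**The interaction near $t=0$.** Define
$$A(w)=\kappa\,\mathrm{Id}+\int P(w-z)\,d\mu_0(z),\qquad A^x_t=\kappa\,\mathrm{Id}+\int P(x_t-z_t)\,d\eta(z).$$
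The function $A$ is continuous because $\mu_0$ has no atoms. By (5), $A\succeq a\,\mathrm{Id}$ on $e_0(\Sigma)$.

Fix $x\in\Sigma_n$ and $t\le t_n$. The set
$$Z=\{z:\ |z_0-x_0|<3t^{1/4}\ \text{ or }\ K(z)>t^{-1/4}\}$$
has measure at most $Ct^{1/4}$. For $z\notin Z$, both $x$ and $z$ move by at most $t^{3/8}$ up to time $t$. Hence $|x_t-z_t|\ge t^{1/4}$, and (7) gives $\|P(x_t-z_t)-P(x_0-z_0)\|\le t^{1/8}$. Using (23) on $Z$, we get for a.e. $t\le t_n$
$$\|A^x_t-A(x_0)\|\le Ct^{1/8},\qquad W^x(t)\le Ct^{-7/4}+Ct^{-1/2}\big(|\dot x_t|^2+k(t)^2\big). \tag{24}$$

**Distances almost do not shrink.** Let $x,y\in\Sigma_n$, $q=x-y$ and $t\le t_n/2$. Apply (21) to these two paths, with $\phi$ decreasing linearly from $1$ at $t$ to $0$ at $t_n$. By (24), $\omega_+\le Ct^{-3/4}$, so
$$(p^x_t-p^y_t)\cdot q_t\ge-Ct^{-3/4}|q_t|^2 .$$
The definition of momentum gives
$$p^x-p^y=A^x\dot q+\int\big(P(x-z)-P(y-z)\big)(\dot y-\dot z)\,d\eta(z).$$
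By (7), the last integral has norm at most $|q|\sqrt{W^y}$. Write $|w|_A^2=w\cdot Aw$. Combining these facts with (23) and (24),
$$\frac d{dt}|q_t|^2_{A(x_0)}\ge-C\Big(t^{-7/8}+t^{-1/4}\big(|\dot y_t|+k(t)\big)\Big)|q_t|^2_{A(x_0)} .$$
The integral of the coefficient over $(0,t)$ is at most $Ct^{1/8}$. Gronwall's inequality gives
$$|x_0-y_0|_{A(x_0)}\le e^{Ct^{1/8}}|x_t-y_t|_{A(x_0)}\qquad(x,y\in\Sigma_n,\ t\le t_n/2). \tag{25}$$

**Absolute continuity.** By (25) and the interior estimate of A.5, the map $x_t\mapsto x_0$ is Lipschitz on $e_t(\Sigma_n)$ for each $t\in(0,1)$. So the paths of $\Sigma_n$ that lie in a given Lebesgue-null set at time $t$ start in a null set. They have $\eta$-measure zero. Hence $\rho_t$ is absolutely continuous.

**Existence of the map.** Suppose that the conditional laws of $\eta$ given $x_0$ are not $\mu_0$-a.e. Dirac masses. Using a countable base of $H^1$, we find $n$ and disjoint open sets $O_1,O_2$ such that the two measures $(e_0)_\#(\eta|_{O_i\cap\Sigma_n})$ are not mutually singular. By inner regularity, the same holds for compact sets $\Gamma_i\subset O_i\cap\Sigma_n$. So $e_0(\Gamma_1)\cap e_0(\Gamma_2)$ has positive $\mu_0$-measure, and hence positive Lebesgue measure.

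Choose a compact subset $F$ of this intersection with positive Lebesgue measure $|F|$ and small diameter. Discard from $\Gamma_i$ the paths that start outside $F$, and fix $w\in F$. If $F$ is small enough, continuity of $A$ and (25) give the following for all small $t>0$: the map $x_t\mapsto x_0$ from $e_t(\Gamma_i)$ onto $F$ is $(3/2)^{1/d}$-Lipschitz for the Euclidean norm $|\cdot|_{A(w)}$. Thus
$$|e_t(\Gamma_i)|\ge\tfrac23|F|\qquad(i=1,2).$$

These two compact sets are disjoint, because distinct paths do not meet. Both lie within distance $n\sqrt t$ of $F$, and the measure of that neighbourhood tends to $|F|$ as $t\to0$. Therefore $\frac43|F|\le|F|$, a contradiction. ∎

### A.7 Proof of Theorem 4.3

For a plan with finite action and $s<t$, the definition of thickness gives
$$|\vartheta(\rho_t)-\vartheta(\rho_s)|\le\iint\int_s^t\Big|\frac d{dr}|x_r-y_r|\Big|\,dr\,d\eta\,d\eta .$$
So $\vartheta(\rho_t)$ is continuous in $t$, and
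$$2\vartheta(\rho_t)\ge\vartheta(\mu_0)+\vartheta(\mu_1)-\sqrt{2\mathcal E_0(\eta)}. \tag{26}$$

**Lemma A.2.** *Suppose that $\mathcal E_0(\eta)\le E_0$ and $\vartheta(\rho_t)\ge\vartheta_0>0$ for all $t$. After a change of frame, $\int N\,d\eta\le C(d,E_0,\vartheta_0,\mu_0,\mu_1)$.*

*Proof.* Let $\Theta(x,z)=\sup_t|x_t-z_t|^2+D(x-z)$. Then $\iint\Theta\,d\eta\,d\eta\le C$.

Fix $t$. The thickness of $d+1$ independent samples of $\rho_t$ has mean at least $\vartheta_0$. It is at most their average distance, so its second moment is bounded. By the Paley–Zygmund inequality, it is at least $\vartheta_0/2$ with probability bounded below. Markov's inequality then provides paths $z^0,\dots,z^d$ with
$$\mathrm{th}(z_t^0,\dots,z_t^d)\ge\vartheta_0/2,\qquad\Theta(z^i,z^j)\le C,\qquad\int\Theta(z^i,z)\,d\eta(z)\le C .$$
Their thickness stays at least $\vartheta_0/4$ on $I=[t,t+s_0]\cap[0,1]$, for a uniform $s_0>0$.

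Let $Z$ be the matrix with columns $z^i-z^0$, and let $G=Z^{\mathsf T}Z$. Simplices of bounded diameter and thickness at least $\vartheta_0/4$ form a compact family up to translation. So $G$ is uniformly positive definite on $I$. The formula
$$\hat z=G^{-1/2}Z^{\mathsf T}(z-z^0)$$
defines a continuous family of isometries with $|\hat z|=|z-z^0|$. The entries of $Z^{\mathsf T}(z-z^0)$ are $\frac12(|z-z^0|^2+|z^i-z^0|^2-|z-z^i|^2)$, and those of $G$ have the same form. Therefore
$$|\dot{\hat z}|\le C(1+|\hat z|)\Big(\sum_i\Big|\frac d{dt}|z-z^i|\Big|+\sum_{i<j}\Big|\frac d{dt}|z^i-z^j|\Big|\Big).$$
This bounds the part of $\int N(\hat z)\,d\eta$ coming from $I$. We also have $\int\sup_I|\hat z|^2d\eta\le C$.

Cover $[0,1]$ by $\lceil1/s_0\rceil$ consecutive such intervals. Compose each frame with a constant isometry so that the frames join continuously and start at the identity. The second moment bounds show, inductively, that these isometries have bounded translation parts. The resulting $g_1$ preserves orientation. Compose once more with a path of isometries from $\mathrm{id}$ to $g_1^{-1}$ that is bounded in $C^1$. By (9) and the product rule, each composition increases $N$ to at most $C(1+N)$. ∎

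**Proof of (i).** By (26), the tail of a minimizing sequence satisfies the hypotheses of Lemma A.2 with uniform constants. Change frames accordingly. Bounds on $|z_0|$ and $N(z)$ bound first $\sup|z|$ and then $K(z)$, so the new sequence is tight. Lower semicontinuity gives a minimizer. By (26), every minimizer is non-flat.

**Proof of (ii).** For a non-flat minimizer, $\vartheta(\rho_t)$ is continuous and positive on $[0,1]$. Choose the frame of Lemma A.2. It suffices to show that $\eta$ is elliptic, since A.5 and A.6 then apply.

Each $x\in\Sigma$ has its endpoints in the compact supports of $\mu_0$ and $\mu_1$. Comparing $x$ with a straight segment, Lemma A.1 and (9) give $J(x)\le C$. Moreover,
$$|x_t|\le\int\big(|z_t|+|x_0-z_0|\big)\,d\eta(z)+\sqrt{J(x)}\le C .$$
So all paths of $\Sigma$ stay in one closed ball $B$. Together with $\int N\,d\eta<\infty$, this gives $\int K\,d\eta<\infty$.

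The function $(t,x,e)\mapsto\int(e\cdot(x-z))^2d\rho_t(z)$ is continuous on $[0,1]\times B\times S^{d-1}$, and it is positive by non-flatness. Write its minimum as $2R_*^2$. Points with $|x-z|<R_*$ contribute at most $R_*^2$. Hence (5) holds with $a=R_*^2/(\operatorname{diam}B)^2$. Finally,
$$aK(x)\le\int\!\!\int_0^1|P(x-z)\dot x|^2\,dt\,d\eta(z)\le2J(x)+2\int K\,d\eta\le C .$$
So $\Sigma$ is bounded in $H^1$, and $\eta$ is elliptic. ∎

## B Relations to other works

### B.1 Travelling pairs

The static problem $\mathrm{QOT}_S$ of Ying et al. (2026) minimizes (1) separately for each pair of endpoint pairs. A particle may then take a different path for each partner. In (3) it takes one path, so
$$\mathrm{QOT}_S\le2\lambda\,\mathrm{DGW}_{1/(2\lambda)}.$$
Their averaged single-particle field solves the continuity equation and is a competitor in (2). Our theorems describe the best such competitors. They make no assertion about the averaged field itself.

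### B.2 Classical OT and the blow-up rate

For quadratic OT, displacement interpolation has a velocity with Lipschitz constant at most $1/\min(t,1-t)$. Theorem 4.1 recovers this rate up to a factor depending only on $\kappa$.

The rate cannot be improved for any $\kappa>0$. Let $\mu_0$ be a Dirac mass and let $\mu_1$ not be one. Two distinct paths of $\Sigma$ then satisfy $|x_t-y_t|=O(\sqrt t)$. A bound $|\dot x_t-\dot y_t|\le\alpha|x_t-y_t|/t$ near $0$ with $\alpha<\frac12$ would force $|x_t-y_t|\ge ct^{\alpha}$, which is impossible.
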